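\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Elementary proofs of spectral bounds for a special class of rational matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives short proofs of the bounds of Basavaraju, Hadimani and Jayaraman on the moduli of the eigenvalues of
$T(\lambda)=-B_0+I\lambda+\sum_{i=1}^m B_i/(\lambda-\alpha_i)$,
where the $B_i$ are square complex matrices and the $\alpha_i$ are distinct complex numbers. The triangle inequality, applied to the equation $T(\lambda_0)v=0$, yields
(1) their upper bound for unitary coefficients, without computing the norm of a block matrix,
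(2) their lower bound, valid when $\|B_0^{-1}\|^{-1}>\sum_{i=1}^m\|B_i\|/|\alpha_i|$, without Rouch\'e's theorem, and
(3) their numerical radius bound, without the numerical radius.
In (3) the constant $\max\{m,\sum_{i=1}^m\|B_i\|^2\}$ improves to $\sum_{i=1}^m\|B_i\|$. Proofs of their remaining bounds, and of their comparison theorems for unitary coefficients, are included.
\end{abstract}

\section{Introduction}\label{sec-1}

A square matrix $T(\lambda)$ of complex rational functions has $\lambda_0$ as an eigenvalue if $T(\lambda_0)$ is finite and singular. Such eigenvalue problems occur in models of vibrating structures \cite{NLEVP} and as approximations of more general nonlinear problems. They are usually solved by iteration, so it helps to know beforehand an annulus that contains the eigenvalues.

For matrix polynomials, bounds in terms of the norms of the coefficients were given by Higham and Tisseur \cite{HT}, and the case of unitary coefficients was treated by Cameron \cite{Cameron}. Basavaraju, Hadimani and Jayaraman \cite{BHJ} studied rational matrices with simple poles and polynomial part $I\lambda-B_0$. Their main result consists of three estimates, each proved by a different method.
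\begin{enumerate}
\item[(1)] An upper bound comes from a linearization and the Bauer--Fike theorem. It is made explicit for unitary coefficients by computing the characteristic polynomial of an auxiliary matrix.
\item[(2)] A lower bound, for $B_0$ invertible with a sufficiently small inverse, comes from Rouch\'e's theorem for matrix-valued functions.
\item[(3)] A second upper bound comes from linearizing a scalar rational function $q$ and applying a numerical radius inequality of Abu-Omar and Kittaneh \cite{AK}.
\end{enumerate}
In \cite{BHJ2} the same authors obtain upper bounds for poles of any order. There they also sharpen (3), again through numerical radius inequalities.

Our purpose is to show that the explicit bound in (1), the bound (2) and the bound (3) all follow in a few lines from one inequality, namely \eqref{eq-key} below. These proofs use no linearization, determinant, complex analysis or numerical range. They require no additional hypothesis, and the version of (3) that they give is at least as sharp as those of \cite{BHJ} and \cite[Theorem 3.5]{BHJ2}.

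The idea of estimating one term of an equation by the sum of the others is Cauchy's. Its form for matrix polynomials is \cite[Lemma 3.1]{HT}, which is our model. The upper bound that it gives for rational matrices is already in \cite[Theorem 3.8]{BHJ2}, and the same principle underlies the pseudospectral inclusion of Bindel and Hood \cite[Corollary 5.1]{BH}. What we add is the observation that this estimate, read in both directions and followed by a quadratic inequality, replaces the tools listed above. Theorems \ref{thm-block}, \ref{thm-roots}(1) and \ref{thm-poly} are proved here only so that every bound of \cite{BHJ} is covered without appeal to outside results, and no novelty is claimed for their proofs.

Unless stated otherwise, $\|\cdot\|$ denotes an arbitrary norm on $\mathbb{C}^n$ and also the norm that it induces on the space $M_n(\mathbb{C})$ of $n\times n$ matrices. Section \ref{sec-2.1} contains the basic inequality. Sections \ref{sec-2.2}--\ref{sec-2.5} prove the bounds found in the sections of \cite{BHJ} with the same numbers. Section \ref{sec-3} compares the bounds, and Section \ref{sec-4} gives two examples.

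\section{Main results}\label{sec-2}

We first fix the notation and prove the basic inequality, and then take the bounds in turn.

\subsection{Rational matrices}\label{sec-2.1}

Throughout, $m\ge1$ and
\begin{equation}\label{eq-T}
T(\lambda)=-B_0+I\lambda+\frac{B_1}{\lambda-\alpha_1}+\dots+\frac{B_m}{\lambda-\alpha_m},
\end{equation}
where $B_0,\dots,B_m\in M_n(\mathbb{C})$ and the $\alpha_i$ are distinct complex numbers with $|\alpha_1|\le\dots\le|\alpha_m|$. We write
\[
a_i=|\alpha_i|,\qquad b_i=\|B_i\|,\qquad f(x)=x-\sum_{i=1}^m\frac{b_i}{x-a_i}.
\]
Since $f'\ge1$, the function $f$ is strictly increasing on each of the intervals $(-\infty,a_1)$ and $(a_m,\infty)$. The two scalar functions used in \cite{BHJ} differ from $f$ by constants:
\[
q(x)=f(x)-b_0,\qquad p(x)=f(x)-\|B_0^{-1}\|^{-1}.
\]
The second is defined when $B_0$ is invertible.

\begin{lemma}\label{lem-key}
Let $\lambda_0$ be an eigenvalue of $T(\lambda)$ and let $r=|\lambda_0|$. If $r>a_m$, then $q(r)\le0$. If $r<a_1$ and $B_0$ is invertible, then $p(r)\ge0$.
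\end{lemma}

\begin{proof}
Choose $v$ with $T(\lambda_0)v=0$ and $\|v\|=1$. In both cases $|\lambda_0-\alpha_i|\ge|r-a_i|>0$ for all $i$, so
\begin{equation}\label{eq-key}
\bigl|\,r-\|B_0v\|\,\bigr|\le\|B_0v-\lambda_0v\|
=\Bigl\|\sum_{i=1}^m\frac{B_iv}{\lambda_0-\alpha_i}\Bigr\|
\le\sum_{i=1}^m\frac{b_i}{|r-a_i|}.
\end{equation}
If $r>a_m$, the last sum is $r-f(r)$, and so $f(r)\le\|B_0v\|\le b_0$. If $r<a_1$, it is $f(r)-r$, and so $f(r)\ge\|B_0v\|\ge\|B_0^{-1}\|^{-1}$.
\end{proof}

\subsection{Bounds on the eigenvalues of $T(\lambda)$ without the Bauer--Fike theorem}\label{sec-2.2}

We begin with the general block matrix bound. As the authors of \cite{BHJ} point out, it follows from the subadditivity of the norm. We write that argument out, although nothing later depends on it. Recall that a norm is \emph{absolute} if it depends only on the moduli of the coordinates.

\begin{theorem}\label{thm-block}
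Every eigenvalue $\lambda_0$ of $T(\lambda)$ satisfies $|\lambda_0|\le\|E\|+|\alpha_m|$, where
\[
E=\begin{bmatrix}
0&\cdots&0&-I\\
\vdots&\ddots&\vdots&\vdots\\
0&\cdots&0&-I\\
B_1&\cdots&B_m&B_0
\end{bmatrix}
\]
and the matrix norm is induced by any absolute norm on $\mathbb{C}^{(m+1)n}$.
\end{theorem}

\begin{proof}
We may assume that $|\lambda_0|>a_m$. Let $v$ be an eigenvector, let $z$ be the column with blocks $v/(\alpha_1-\lambda_0),\dots,v/(\alpha_m-\lambda_0),v$, and let $D=\operatorname{diag}(\alpha_1I,\dots,\alpha_mI,0)$. Then $\lambda_0z=Dz+Ez$. The matrix $D$ is the average of two diagonal matrices whose diagonal entries all have modulus $a_m$, so $\|Dz\|\le a_m\|z\|$. Hence $|\lambda_0|\le a_m+\|E\|$.
\end{proof}

For unitary coefficients, \cite{BHJ} goes on to estimate the spectral norm of $E$. The resulting bound can be reached without $E$.

\begin{theorem}\label{thm-unitary}
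If $B_0,\dots,B_m$ are unitary, then every eigenvalue $\lambda_0$ of $T(\lambda)$ satisfies $|\lambda_0|\le c+|\alpha_m|$, where
\[
c=\frac{1+\sqrt{4m+1}}{2}=\left\{\frac{(2m+1)+\sqrt{4m+1}}{2}\right\}^{1/2}.
\]
\end{theorem}

\begin{proof}
Use the Euclidean norm, so that every $b_i$ equals $1$. We may assume that $t=|\lambda_0|-a_m$ is positive. Lemma \ref{lem-key} gives $t\le|\lambda_0|\le1+m/t$. Thus $t^2-t-m\le0$, and so $t\le c$. The two expressions for $c$ agree because $c^2=c+m$.
\end{proof}

The same proof applies to all coefficients of norm at most $1$, in any induced norm.

\subsection{Bounds on the eigenvalues of $T(\lambda)$ from the zeros of $q$ and $p$}\label{sec-2.3}

Part (1) of the next theorem is the case of \cite[Theorem 3.8]{BHJ2} quoted in \cite{BHJ}. Part (2) is the lower bound that \cite{BHJ} derives from Rouch\'e's theorem.

\begin{theorem}\label{thm-roots}
Let $\lambda_0$ be an eigenvalue of $T(\lambda)$.
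\begin{enumerate}
\item[(1)] If $R$ is a zero of $q$ in $(a_m,\infty)$, then $|\lambda_0|\le R$. There is at most one such zero, and there is one if $B_m\ne0$.
\item[(2)] Suppose that $B_0$ is invertible, that the $\alpha_i$ are nonzero and that
\begin{equation}\label{eq-dom}
\|B_0^{-1}\|^{-1}>\frac{\|B_1\|}{|\alpha_1|}+\dots+\frac{\|B_m\|}{|\alpha_m|}.
\end{equation}
If $\tilde R$ is a zero of $p$ in $(-\infty,a_1)$, then $0<\tilde R\le|\lambda_0|$. There is at most one such zero, and there is one if $B_1\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $q$ and $p$ are strictly increasing on the intervals in question, so the zeros are unique. For the same reason, $|\lambda_0|>R$ would give $q(|\lambda_0|)>0$, and $|\lambda_0|<\tilde R$ would give $p(|\lambda_0|)<0$. Both contradict Lemma \ref{lem-key}. Condition \eqref{eq-dom} says that $p(0)<0$, so $\tilde R>0$. Finally, $f$ runs continuously from $-\infty$ to $\infty$ on $(a_m,\infty)$ if $b_m>0$, and on $(-\infty,a_1)$ if $b_1>0$. This gives existence.
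\end{proof}

\begin{remark}
The statements in \cite{BHJ} presuppose that these zeros exist, which can fail when $B_m=0$ or $B_1=0$. Lemma \ref{lem-key} covers these cases too. If $q$ has no zero in $(a_m,\infty)$, then it is positive there, and $|\lambda_0|\le a_m$. If $p$ has no zero in $(-\infty,a_1)$, then it is negative there, and $|\lambda_0|\ge a_1$.
\end{remark}

\subsection{Bounds on the eigenvalues of $T(\lambda)$ from a quadratic polynomial}\label{sec-2.4}

For a single pole, \cite{BHJ} also clears the denominator and cites \cite[Lemma 3.1]{HT}. Written out, the argument is as follows.

\begin{theorem}\label{thm-poly}
If $m=1$ and $\lambda_0$ is an eigenvalue of $T(\lambda)$, then $|\lambda_0|$ is at most the largest zero of
$u(x)=x^2-\|B_0+\alpha_1I\|\,x-\|\alpha_1B_0+B_1\|$.
\end{theorem}

\begin{proof}
Let $v$ be a unit eigenvector. Multiplying $T(\lambda_0)v=0$ by $\lambda_0-\alpha_1$ gives
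$\lambda_0^2v=\lambda_0(B_0+\alpha_1I)v-(\alpha_1B_0+B_1)v$. On taking norms we get $u(|\lambda_0|)\le0$.
\end{proof}

\subsection{An explicit bound on the largest zero of $q$}\label{sec-2.5}

For $t\ge0$, let $\rho(t)$ be the largest solution of $(x-a_m)(x-b_0)=t$, that is,
\[
\rho(t)=\frac12\Bigl(|\alpha_m|+\|B_0\|+\sqrt{(|\alpha_m|-\|B_0\|)^2+4t}\,\Bigr).
\]
This function is strictly increasing, and $\rho(0)=\max\{a_m,b_0\}$. Put
\[
s=\sum_{i=1}^m\|B_i\|,\qquad k=\max\Bigl\{m,\ \sum_{i=1}^m\|B_i\|^2\Bigr\}.
\]
The numerical radius bounds of \cite{BHJ} are $\rho(k)$ for arbitrary coefficients and $\rho(m)$ for unitary $B_1,\dots,B_m$. We obtain both by moving every pole of $q$ to $a_m$.

\begin{theorem}\label{thm-explicit}
Let $x$ be a real zero of $q$, or the modulus of an eigenvalue of $T(\lambda)$. Then
\[
x\le\rho(s)\le\rho(k),
\]
and the second inequality is strict unless $\|B_1\|=\dots=\|B_m\|=1$. In particular, $x\le\rho(m)$ if $B_1,\dots,B_m$ are unitary and the spectral norm is used.
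\end{theorem}

\begin{proof}
Since $\rho(s)\ge a_m$, we may assume that $x>a_m$. Then $q(x)\le0$, by hypothesis or by Lemma \ref{lem-key}, and therefore
\begin{equation}\label{eq-merge}
x-b_0\le\sum_{i=1}^m\frac{b_i}{x-a_i}\le\frac{s}{x-a_m}.
\end{equation}
Hence $(x-a_m)(x-b_0)\le s$, which gives $x\le\rho(s)$. Moreover, $s\le\frac12\sum_{i=1}^m(1+b_i^2)\le k$, and the first of these inequalities is strict unless $b_1=\dots=b_m=1$.
\end{proof}

\section{Comparison of bounds}\label{sec-3}

Theorems 3.1 and 3.2 of \cite{BHJ} assert that, for unitary coefficients, the bounds $R$ and $\rho(m)$ each improve on $c+|\alpha_m|$. Both assertions are contained in one chain of inequalities.

\begin{theorem}\label{thm-compare}
Let $B_0,\dots,B_m$ be unitary and use the spectral norm. With $c$ as in Theorem \ref{thm-unitary} and $R$ as in Theorem \ref{thm-roots},
\[
R\le\rho(m)\le c+|\alpha_m|.
\]
The second inequality is strict unless $m=1$ and $\alpha_1=0$, in which case the three numbers coincide.
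\end{theorem}

\begin{proof}
The first inequality is part of Theorem \ref{thm-explicit}. The number $x=c+a_m$ exceeds $\max\{a_m,1\}$ and satisfies $(x-a_m)(x-1)=c^2-c+ca_m=m+ca_m$. Thus
\[
c+a_m=\rho(m+ca_m),
\]
which is greater than $\rho(m)$ when $a_m>0$. As the $\alpha_i$ are distinct, $a_m=0$ means that $m=1$ and $\alpha_1=0$. In that case $q(c)=c-1-1/c=0$, so $R=c=\rho(1)$.
\end{proof}

We add three remarks on arbitrary coefficients.

\begin{remark}\label{rem-compare}
Assume that $B_1,\dots,B_m$ are nonzero.
\begin{enumerate}
\item[(1)] At $x=R$ the first inequality in \eqref{eq-merge} is an equality. Hence $R=\rho(s)$ exactly when all the poles have the same modulus. In particular, this holds when $m=1$.
\item[(2)] Put $\delta=(\sum_{i=1}^mb_i^2)^{1/2}$ and $\ell=(\sqrt m+\delta)^2/4$. When applied to $q$, \cite[Theorem 3.5]{BHJ2} gives $R\le\rho(\ell)$. This too follows from Theorem \ref{thm-explicit}, because $s\le\sqrt m\,\delta\le\ell\le k$.
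\item[(3)] Let $a_1<\dots<a_m$. The matrix $q(\lambda)I$ has the form \eqref{eq-T}, with the same $a_i$ and $b_i$ as $T(\lambda)$, and has $R$ as an eigenvalue. So no upper bound that depends only on these numbers is smaller than $R$. Under the hypotheses of Theorem \ref{thm-roots}(2), the matrix $p(\lambda)I$ shows in the same way that $\tilde R$ is the best lower bound in terms of $a_1,\dots,a_m$, $b_1,\dots,b_m$ and $\|B_0^{-1}\|$.
\end{enumerate}
\end{remark}

\section{Numerical results}\label{sec-4}

Two examples show the effect of replacing $k$ by $s$. We use the spectral norm, and Table \ref{table-1} lists the values to two decimal places.

\begin{example}\label{ex-1}
In \cite[Example 4.1]{BHJ}, $m=1$, $\alpha_1=0.1$ and
\[
B_0=\begin{bmatrix}2&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix},\qquad
B_1=\begin{bmatrix}-1&0&1\\0&-1&1\\-1&0&1\end{bmatrix}.
\]
Here $b_0=2+2\cos(2\pi/7)$ and $b_1=(3+\sqrt3)^{1/2}$. The largest modulus of an eigenvalue is reported there as $3.54$.
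\end{example}

\begin{example}\label{ex-2}
Let $T(\lambda)=-2I+I\lambda-\dfrac{4I}{\lambda-1}-\dfrac{6I}{\lambda-2}$. Then $T(\lambda)=q(\lambda)I$ and $q(5)=0$, so the largest modulus of an eigenvalue is $5$. Here $\rho(t)=2+\sqrt t$, $s=10$ and $k=52$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\hline
Bound & Example \ref{ex-1} & Example \ref{ex-2}\\
\hline
$R$, Theorem \ref{thm-roots} & 3.83 & 5.00\\
$\rho(s)$, Theorem \ref{thm-explicit} & 3.83 & 5.16\\
$\rho(\ell)$, from \cite{BHJ2} & 3.91 & 6.31\\
$\rho(k)$, from \cite{BHJ} & 4.36 & 9.21\\
\hline
\end{tabular}
\caption{The zero $R$ of $q$ and three explicit upper bounds for it.}
\label{table-1}
\end{table}

\end{document}
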